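\documentclass[pra,aps,11pt,onecolumn,showkeys]{revtex4-2}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\FB}{\operatorname{FB}}
\newcommand{\KM}{\operatorname{KM}}
\newcommand{\qedbox}{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{A short proof of the information-matrix formulas\\
for quantum Boltzmann machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{parameterized thermal states, Fisher--Bures information matrix,
Kubo--Mori information matrix, quantum belief propagation}

\begin{abstract}
The geometry of thermal states governs both the training of quantum Boltzmann
machines and the estimation of Hamiltonian parameters. Patel and Wilde
expressed the Fisher--Bures and Kubo--Mori information matrices of such states
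as covariances of observables that are averaged over time with the density
$\frac{2}{\pi}\ln|\coth(\pi t/2)|$. Their derivation relies on quantum belief
propagation and on the Fourier transform of this density. Here we give a short,
self-contained proof of both formulas that needs no Fourier analysis, residues,
or infinite sums. Continued to complex time, the density changes sign from one
edge of the thermal strip to the other, and it jumps by a constant across the
imaginary axis. Cauchy's theorem then identifies the time average with the
derivative of the thermal state, and the formulas follow in a few lines.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}

A quantum Boltzmann machine is a thermal state whose Hamiltonian has adjustable
coefficients~\cite{Amin2018,Kieferova2017}. The sensitivity of the state to
these coefficients is recorded in an information matrix. Such a matrix sets the
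direction of a natural gradient step~\cite{Amari1998}, and it limits the
precision with which the coefficients can be inferred from copies of the
state~\cite{Helstrom1968}.

Information matrices are defined through the spectrum of the state, which is
usually out of reach for a large system. Patel and Wilde~\cite{PW2024} showed
that, for thermal states, the Fisher--Bures and Kubo--Mori matrices can be
written instead as averages of real-time correlation functions. Their quantum
algorithms for natural gradient descent and parameter estimation are built on
these formulas.

\subsection{Main result}

The contribution of this paper is a simpler proof of those formulas, in their
original generality. Let $G_1,\ldots,G_J$ be Hermitian operators on a
finite-dimensional Hilbert space, and for $\theta\in\mathbb{R}^J$ set
\begin{equation}
G(\theta)\coloneqq\sum_{j=1}^{J}\theta_jG_j,\qquad
Z(\theta)\coloneqq\Tr[e^{-G(\theta)}],\qquad
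\rho(\theta)\coloneqq\frac{e^{-G(\theta)}}{Z(\theta)}.
\label{eq:thermal}
\end{equation}
Nothing is assumed about locality, commutativity, or degeneracy of the
spectrum. The formulas involve the time average
\begin{equation}
\Phi_\theta(X)\coloneqq\int_{\mathbb{R}}dt\ p(t)\,
e^{-\ii G(\theta)t}Xe^{\ii G(\theta)t},\qquad
p(t)\coloneqq\frac{2}{\pi}\ln\left|\coth(\pi t/2)\right|,
\label{eq:Phi}
\end{equation}
and the difficulty lies in connecting this particular density to the derivative
of $\rho(\theta)$. We make the connection by regarding $p$ as a function of
complex time. The two elementary identities
\begin{equation}
\coth(x\pm\ii\pi/2)=\frac{1}{\coth x},\qquad
\coth(\pm\ii x)=\mp\ii\cot x
\label{eq:coth}
\end{equation}
give its values on the edges of a half-strip, and Cauchy's theorem does the
rest. No other result beyond calculus and linear algebra is used.

\subsection{Relation to earlier work}

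The proof in~\cite{PW2024} starts from the quantum belief propagation formula
for the derivative of a thermal state. That formula goes back to
Hastings~\cite{Hastings2007} and Kim~\cite{Kim2012}; see also
\cite[Proposition~20]{Anshu2020} and \cite[Lemma~5]{Coopmans2024}. Its usual
derivation has three steps. One applies Duhamel's formula~\cite{Wilcox1967},
decomposes the result into Bohr frequencies $\omega$ so as to extract a factor
$\tanh(\omega/2)/(\omega/2)$, and returns to the time domain by means of
\begin{equation}
\int_{\mathbb{R}}dt\ p(t)\,e^{-\ii\omega t}=\frac{\tanh(\omega/2)}{\omega/2}.
\label{eq:fourier}
\end{equation}
Equation~\eqref{eq:fourier} needs a proof of its own. It has been obtained by
Fourier inversion and a sum over infinitely many residues
\cite[Appendix~B]{Anshu2020}, from known Fourier transforms of distributions
\cite[Lemma~12]{PKPW2024}, and by integrating a series for $p$ term by term and
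quoting the partial-fraction expansion of $\tanh$
\cite[Section~3.1]{RF2026}. The shortest previous route to the Fisher--Bures
formula that we know combines one of these proofs with Jiang's frequency-domain
expression for the symmetric logarithmic derivative
\cite[Eqs.~(2.12) and~(2.15)]{Jiang2014}. Wilde later recovered both matrices as
special cases of a formula for $\alpha$-$z$ information matrices
\cite[Theorem~32]{Wilde2025}.

Our proof keeps Duhamel's formula. It replaces the other two steps, together
with the proof of~\eqref{eq:fourier}, by a deformation of contours that
encloses no singularity (Lemma~\ref{lem:strip}). No integral of $p$ has to be
known in advance, not even its total mass.

The identity in Lemma~\ref{lem:strip} is not new, since it is a form of quantum
belief propagation. The operator-valued function in its proof is the one behind
the Kubo--Martin--Schwinger condition~\cite{HHW1967}. Kosaki~\cite{Kosaki1998}
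and Hiai and Kosaki~\cite{HK1999} derived integral representations of this type
for operator means, using the Poisson integral formula for a strip and Fourier
transforms. Producing an integral from the jump of a logarithm is a classical
device, and so is writing an information matrix in terms of logarithmic
derivatives~\cite{PG2010}. What we add is the observation that $p$ itself is
the logarithm to use, so that neither a Poisson kernel nor a Fourier transform
is required.

\subsection{Paper organization}

Section~\ref{sec:review} recalls the definitions.
Section~\ref{sec:formulas} states the formulas and the lemma behind them, and
Section~\ref{sec:conclusion} concludes. The complete proof is given in
Appendices~\ref{app:lemma} and~\ref{app:theorems}.

\section{Review of the two information matrices}
\label{sec:review}

Fix $\theta$, and abbreviate $\rho\equiv\rho(\theta)$, $\Phi\equiv\Phi_\theta$,
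$\partial_j\equiv\partial/\partial\theta_j$,
$\langle X\rangle\equiv\Tr[X\rho]$, and $\{X,Y\}\equiv XY+YX$. The state $\rho$
is positive definite and depends smoothly on $\theta$. Given a spectral
decomposition $\rho=\sum_k\lambda_k|k\rangle\!\langle k|$, the Fisher--Bures and
Kubo--Mori information matrices have elements
\begin{align}
I^{\FB}_{ij}(\theta)&\coloneqq\sum_{k,\ell}\frac{2}{\lambda_k+\lambda_\ell}
\langle k|\partial_i\rho|\ell\rangle\langle\ell|\partial_j\rho|k\rangle,
\label{eq:def-FB}\\
I^{\KM}_{ij}(\theta)&\coloneqq\sum_{k,\ell}c_{\KM}(\lambda_k,\lambda_\ell)
\langle k|\partial_i\rho|\ell\rangle\langle\ell|\partial_j\rho|k\rangle.
\label{eq:def-KM}
\end{align}
Here $c_{\KM}(x,y)\coloneqq(\ln x-\ln y)/(x-y)$ for $x\neq y$, and
$c_{\KM}(x,x)\coloneqq1/x$. In both cases,
\begin{equation}
\frac{1}{c_{\KM}(x,y)}=\int_0^1ds\ x^{1-s}y^{s}.
\label{eq:logmean}
\end{equation}
The symmetric logarithmic derivative (SLD) with respect to $\theta_j$ is the
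operator $L^{(j)}(\theta)$ defined by
\begin{equation}
\langle k|L^{(j)}(\theta)|\ell\rangle\coloneqq
\frac{2}{\lambda_k+\lambda_\ell}\langle k|\partial_j\rho|\ell\rangle.
\label{eq:def-SLD}
\end{equation}

\section{Information matrices of thermal states}
\label{sec:formulas}

The following statements are Theorems~1--3 of~\cite{PW2024}. They hold for the
family in~\eqref{eq:thermal}, for every $\theta\in\mathbb{R}^J$ and all
$i,j\in\{1,\ldots,J\}$.

\begin{theorem}[Patel--Wilde]\label{thm:FB}
The Fisher--Bures information matrix satisfies
\begin{equation}
I^{\FB}_{ij}(\theta)=\frac12\big\langle\{\Phi(G_i),\Phi(G_j)\}\big\rangle
-\langle G_i\rangle\langle G_j\rangle.
\end{equation}
\end{theorem}

\begin{theorem}[Patel--Wilde]\label{thm:KM}
The Kubo--Mori information matrix satisfies
\begin{equation}
I^{\KM}_{ij}(\theta)=\frac12\big\langle\{G_i,\Phi(G_j)\}\big\rangle
-\langle G_i\rangle\langle G_j\rangle.
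\end{equation}
\end{theorem}

\begin{theorem}[Patel--Wilde]\label{thm:SLD}
The SLD satisfies $L^{(j)}(\theta)=\langle G_j\rangle I-\Phi(G_j)$.
\end{theorem}

We deduce all three from one identity between real and imaginary time.

\begin{lemma}\label{lem:strip}
For every operator $X$,
\begin{equation}
\frac12\{\Phi(X),\rho\}=\int_0^1ds\ \rho^{1-s}X\rho^{s}.
\label{eq:strip}
\end{equation}
\end{lemma}

The idea is that every term of~\eqref{eq:strip} is an integral of the same
entire function, $F(z)=\rho^{1+\ii z}X\rho^{-\ii z}$. The two terms of the
anticommutator come from the two edges of the strip
$0\leq\operatorname{Im}z\leq1$, and the right-hand side comes from the segment
$[0,\ii]$. Cut the strip along this segment and continue $p$ into each half. It
has opposite signs on the two edges, which matches their opposite orientations,
and it has a constant jump across the cut. Appendix~\ref{app:lemma} gives the
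details.

For $X=\partial_j\ln\rho$, the right-hand side of~\eqref{eq:strip} is Duhamel's
expression for $\partial_j\rho$. The lemma thus represents $\partial_j\rho$ in
two ways. One of them cancels the weight in~\eqref{eq:def-FB}, and the other
cancels the weight in~\eqref{eq:def-KM}. Appendix~\ref{app:theorems} obtains
the theorems in this way.

Two inputs of the earlier proofs now appear as consequences. Setting $X=I$
in~\eqref{eq:strip} shows that $\Phi(I)=I$, so that the non-negative function
$p$ has unit mass and $\Phi$ is a quantum channel. Taking a qubit with
$G(\theta)=\omega|0\rangle\!\langle0|$ and $X=|0\rangle\!\langle1|$
gives~\eqref{eq:fourier}, although we have no need of it.

\section{Conclusion and future directions}
\label{sec:conclusion}

The information-matrix formulas for thermal states follow from Cauchy's theorem
and the two identities in~\eqref{eq:coth}. Linearity of $G(\theta)$ plays no
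role: the same proof covers every differentiable family of Hermitian matrices,
with $\partial_jG(\theta)$ in place of $G_j$. The $\alpha$-$z$ information
matrices of~\cite{Wilde2025} involve further logarithmic densities, and it would
be interesting to know whether their jumps lead to an equally short derivation.

\appendix

\section{Proof of Lemma~\ref{lem:strip}}
\label{app:lemma}

For real $t$, let
$X_t\coloneqq e^{-\ii G(\theta)t}Xe^{\ii G(\theta)t}=\rho^{\ii t}X\rho^{-\ii t}$.
The entire function $F(z)\coloneqq\rho^{1+\ii z}X\rho^{-\ii z}$ satisfies
\begin{equation}
F(t)=\rho X_t,\qquad F(t+\ii)=X_t\rho,\qquad F(\ii s)=\rho^{1-s}X\rho^{s}.
\label{eq:F}
\end{equation}
It is bounded on the strip $0\leq\operatorname{Im}z\leq1$ because
$\rho^{\ii t}$ is unitary.

Using the principal logarithm, define
\begin{equation}
q(z)\coloneqq\frac{2}{\pi}\operatorname{Log}\coth\frac{\pi z}{2}
=\frac{2}{\pi}\operatorname{Log}\frac{1+e^{-\pi z}}{1-e^{-\pi z}}
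\qquad(\operatorname{Re}z\geq0,\ z\notin\ii\mathbb{Z}).
\end{equation}
Since $|e^{-\pi z}|\leq1$ and $e^{-\pi z}\neq\pm1$, the argument of the
logarithm is finite and non-zero and has non-negative real part. Hence $q$ is
holomorphic near every such $z$. By~\eqref{eq:coth}, for $t>0$ and $0<s<1$,
\begin{equation}
q(t)=p(t)=p(-t),\qquad q(t\pm\ii)=-p(t),\qquad
q(\pm\ii s)=\frac{2}{\pi}\ln\cot\frac{\pi s}{2}\mp\ii.
\label{eq:q}
\end{equation}

Apply Cauchy's theorem to $q(z)F(z)$ on the right half of the strip and to
$q(-z)F(z)$ on the left half. To justify this, truncate each half at
$|\operatorname{Re}z|=R$ and remove quarter-discs of radius $\varepsilon$ around
the corners $0$ and $\ii$. The far side contributes $O(e^{-\pi R})$. The arcs
contribute $O(\varepsilon\ln(1/\varepsilon))$, because $\coth(\pi z/2)$ has a
simple pole at $0$ and simple zeros at $\pm\ii$. The same estimates on $q$ show
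that the integrals along the remaining edges converge absolutely. Letting
$R\to\infty$ and $\varepsilon\to0$, and inserting~\eqref{eq:F}
and~\eqref{eq:q}, we obtain
\begin{align}
\int_0^{\infty}dt\ p(t)\,(\rho X_t+X_t\rho)
&=\ii\int_0^1ds\ q(\ii s)\,\rho^{1-s}X\rho^{s},\\
\int_{-\infty}^{0}dt\ p(t)\,(\rho X_t+X_t\rho)
&=-\ii\int_0^1ds\ q(-\ii s)\,\rho^{1-s}X\rho^{s}.
\end{align}
The left-hand sides add up to $\{\Phi(X),\rho\}$, and
$\ii\,[q(\ii s)-q(-\ii s)]=2$ by~\eqref{eq:q}. This
proves~\eqref{eq:strip}.\qedbox

\section{Proof of Theorems~\ref{thm:FB}--\ref{thm:SLD}}
\label{app:theorems}

Lemma~\ref{lem:strip} with $X=I$ gives $\Phi(I)=I$. With
$\mu_j\coloneqq-\partial_j\ln Z(\theta)$, we can therefore write
\begin{equation}
K_j\coloneqq\partial_j\ln\rho=\mu_jI-G_j,\qquad
L_j\coloneqq\Phi(K_j)=\mu_jI-\Phi(G_j).
\label{eq:KL}
\end{equation}
Integrating the derivative of $s\mapsto e^{(1-s)A}e^{sB}$ gives Duhamel's
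formula $e^{B}-e^{A}=\int_0^1ds\ e^{(1-s)A}(B-A)e^{sB}$. Take
$A=\ln\rho(\theta)$ and $B=\ln\rho(\theta+he_j)$, where $e_j$ is the $j$th unit
vector, divide by $h$, and let $h\to0$. Together with Lemma~\ref{lem:strip},
this yields
\begin{equation}
\partial_j\rho=\int_0^1ds\ \rho^{1-s}K_j\rho^{s}=\frac12\{L_j,\rho\}.
\label{eq:two-forms}
\end{equation}
The trace of~\eqref{eq:two-forms} reads
$0=\langle K_j\rangle=\langle L_j\rangle$, so that
\begin{equation}
\mu_j=\langle G_j\rangle=\langle\Phi(G_j)\rangle.
\label{eq:means}
\end{equation}
By~\eqref{eq:logmean}, the matrix elements of~\eqref{eq:two-forms} read
\begin{equation}
\langle k|\partial_j\rho|\ell\rangle
=\frac{\langle k|K_j|\ell\rangle}{c_{\KM}(\lambda_k,\lambda_\ell)}
=\frac{\lambda_k+\lambda_\ell}{2}\langle k|L_j|\ell\rangle.
\label{eq:elements}
\end{equation}
Comparison with~\eqref{eq:def-SLD} shows that $L^{(j)}(\theta)=L_j$, which is
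Theorem~\ref{thm:SLD}. Substituting~\eqref{eq:elements} for
$\langle k|\partial_i\rho|\ell\rangle$ cancels the weights
in~\eqref{eq:def-FB} and~\eqref{eq:def-KM}. Then
\eqref{eq:KL}--\eqref{eq:means} give
\begin{align}
I^{\FB}_{ij}(\theta)&=\Tr[L_i\,\partial_j\rho]
=\frac12\big\langle\{L_i,L_j\}\big\rangle
=\frac12\big\langle\{\Phi(G_i),\Phi(G_j)\}\big\rangle
-\langle G_i\rangle\langle G_j\rangle,\\
I^{\KM}_{ij}(\theta)&=\Tr[K_i\,\partial_j\rho]
=\frac12\big\langle\{K_i,L_j\}\big\rangle
=\frac12\big\langle\{G_i,\Phi(G_j)\}\big\rangle
-\langle G_i\rangle\langle G_j\rangle.
\end{align}
These are Theorems~\ref{thm:FB} and~\ref{thm:KM}.\qedbox

\end{document}
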